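# Minimax Optimal Local Strategies for Unconstrained Markov Chain Choice Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a seller who repeatedly offers any subset of $N$ products and observes only the purchases. Customers follow an unknown Markov chain choice model and give up with probability at least $\rho>0$ at each substitution. The known strategies for this problem have worst-case regret of order $T^{2/3}$. We show that the minimax rate is $N\sqrt T$, although the model has $N^2$ parameters and $2^N$ actions. We first introduce BRACKET, a strategy that runs in time $O(N)$ per customer and never estimates the chain. It attains this rate at every horizon, up to a factor polynomial in $\log(NT)/\rho$. We then derive Lin-BRACKET, a polynomial-time strategy with regret $O(N\sqrt T)$ once $T$ exceeds a polynomial in $N/\rho$. This bound has no logarithmic factor and no dependence on $\rho$, and it matches our lower bound up to an absolute constant.

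## 1. Introduction

Assortment learning, introduced by Caro and Gallien (2007), is a bandit problem whose actions are sets of products. The products $\mathcal N=\{1,\dots,N\}$ have known revenues $r_j\in[0,1]$. At each time $t$ the learner offers a set $S_t\subseteq\mathcal N$. A new customer picks $I_t\in S_t\cup\{0\}$, where $0$ means no purchase and $r_0=0$, with unknown probabilities $\pi_j(S_t)$. The learner observes $I_t$ and earns $r_{I_t}$. With $R(S)=\sum_{j\in S}\pi_j(S)r_j$, the *regret* on an instance $\nu$ over a known horizon $T$ is
$$\mathcal R(\nu,T)=\mathbb E\Big[\sum_{t=1}^T\Delta(S_t)\Big],\qquad\text{where }\ \Delta(S)=R^\star-R(S),\quad R^\star=\max_{S\subseteq \mathcal N}R(S).$$

**Choice models.** The achievable regret depends on the structure assumed on $\pi$. For the multinomial logit model, Agrawal et al. (2019) obtain regret $\tilde O(\sqrt{NT})$ under a capacity constraint. Without the constraint, Wang et al. (2018) obtain $O(\sqrt{T\log\log T})$, independently of $N$. Chen et al. (2021) prove a square-root bound for the nested logit model. The last two results use the fact that an optimal assortment is described by thresholds on the revenues. This fails under more general substitution patterns.

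**Markov chain structure.** We study the model of Blanchet et al. (2016). A customer performs a Markov chain $X_0,X_1,\dots$ on $\mathcal N\cup\{0\}$, with initial law $\lambda$ and transition probabilities $P_{ij}$. The state $0$ is absorbing. When $S$ is offered, the customer chooses $X_{\tau_S}$, where
$$\tau_S=\min\{n\ge0:\ X_n\in S\cup\{0\}\}.$$
The learner knows neither $\lambda$ nor $P$, and does not see the walk. It is usual to assume that the customer may leave from every product (Feldman and Topaloglu, 2017). Accordingly, $\mathcal D_{N,\rho}$ denotes the set of instances $\nu=(\lambda,P,r)$ with $P_{j0}\ge\rho$ for all $j\in\mathcal N$. We assume nothing else. In particular, products may be arbitrarily rare and $P$ need not be identifiable. The multinomial logit model is the case where every row of $P$ equals $\lambda$.

**Goal.** When the chain is known, an optimal assortment is found by solving an optimal stopping problem (Blanchet et al., 2016). Identification and estimation of the chain are studied by Gupta and Hsu (2020) and Akcay et al. (2026). The works closest to ours are Gallego and Lu (2021), who learn unconstrained assortments by comparing revenues, and Li et al. (2025), who estimate the chain and allow constraints. Both explore first and then commit. To our knowledge, their rate $T^{2/3}$, up to logarithmic and problem-dependent factors, is the best published guarantee that does not involve a positive gap.

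Our goal is the optimal dependence on both $T$ and $N$ in the unconstrained problem. Counting parameters does not give it: even a linear model with $N^2$ parameters and $2^N$ actions has the standard bound $N^{3/2}\sqrt T$.

**Contributions.** Section 2 gives a lower bound of order $\min\{T,N\sqrt T\}$. Section 3 presents two strategies that match it.

BRACKET maintains two sets that enclose an optimal assortment, and only offers sets lying between them. Exploring around a current candidate is standard in unimodal bandits (Combes and Proutiere, 2014). Here a single customer tests all the neighbours of the candidate at once, and polylogarithmically many batches of tests halve the largest remaining gap.

Lin-BRACKET uses the fact that, inside a narrow bracket, the problem is a linear bandit of dimension $N$ whose features can be measured at negligible cost. Theorem 2 and Corollary 3 conclude that the minimax regret is $\Theta(N\sqrt T)$ for long horizons.

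**Notations.** We assume $N,T\ge2$ and $0<\rho\le1/2$. We write $a\lesssim b$ when $a\le cb$ for an absolute constant $c$, and $a^+,a^-\ge 0$ for the positive and negative parts of $a$. We use $S+j$ and $S-j$ for $S\cup\{j\}$ and $S\setminus\{j\}$, and $[B,U]=\{S:B\subseteq S\subseteq U\}$. Vectors indexed by $\mathcal N$ are extended by $0$ at state $0$.

Let $p_j(S)=\pi_j(S+j)$ be the probability that the walk reaches $j$ before $S-j$. It is non-increasing in $S$. A superscript, as in $\pi^i_j(S)$ or $p^i_j(S)$, indicates a walk started at $i$. For $y\in\mathbb R^{\mathcal N}$ let
$$(H_Sy)_i=\sum_{k\in S}\pi^i_k(S)\,y_k,\qquad F_y(S)=\sum_{k\in S}\pi_k(S)\,y_k,$$
so that $R=F_r$. If $C\subseteq S$, then $\tau_S\le\tau_C$ and the strong Markov property gives
$$H_SH_Cy=H_Cy,\qquad (H_Sy-H_Cy)_i=\sum_{k\in S\setminus C}\pi_k^i(S)\,(y-H_Cy)_k. \tag{1}$$
Averaging over the initial state yields
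$$F_y(S)-F_y(C)=\sum_{k\in S\setminus C}\pi_k(S)\,(y-H_Cy)_k. \tag{2}$$
The entries of $y-H_Cy$ are the externality-adjusted prices of Désir et al. (2020).

Finally, let $V^\star$ be the fixed point of the contraction $V\mapsto\max(r,PV)$, and let $S^\star=\{j:V^\star_j=r_j\}$. The process $V^\star(X_n)$ is a bounded supermartingale that dominates $r(X_n)$, and it is a martingale up to $\tau_{S^\star}$. Hence
$$V^\star=H_{S^\star}r\ \ge\ H_Sr\qquad\text{for all }S, \tag{3}$$
and $S^\star$ is an optimal assortment.

## 2. Regret lower bound

The purchase does not reveal where the customer started. This lets us embed the hypercube construction for linear bandits (Lattimore and Szepesvári, 2020, Chapter 24).

**Proposition 1 (Lower bound on the regret).** *For every strategy there is $\nu\in\mathcal D_{N,\rho}$ such that*
$$\mathcal R(\nu,T)\ge\tfrac1{36}\min\{T,(N-1)\sqrt T\}.$$

*Proof.* Let $d=N-1$ and $\alpha=\frac14\min\{1,d/\sqrt T\}$. For $\omega\in\{-1,1\}^d$, set $\lambda_0=\lambda_N=1/3$, $r_N=1$, $P_{N0}=1$ and, for $1\le j\le d$,
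$$\lambda_j=\tfrac1{3d},\qquad r_j=\tfrac14,\qquad P_{jN}=\tfrac14+\alpha\omega_j,\qquad P_{j0}=\tfrac34-\alpha\omega_j\ge\tfrac12 .$$
If $N\in S$, then $R(S)=\frac5{12}+\frac{\alpha}{3d}\sum_{j\notin S}\omega_j$. Withdrawing product $N$ only lowers the revenue. Say that $S$ errs on $j\le d$ if $j\in S$ and $\omega_j=1$, or if $j\notin S$ and $\omega_j=-1$. Then $\Delta(S)$ is at least $\alpha/(3d)$ times the number of errors.

Flipping $\omega_j$ leaves the law of the purchase unchanged if $N\notin S$. Otherwise it moves mass at most $2\alpha/(3d)$ between the outcomes $0$ and $N$, each of which has probability at least $1/3$. We bound the Kullback–Leibler divergence of each round by the $\chi^2$ divergence. The two laws of the whole history are then at divergence at most $6T(2\alpha/(3d))^2\le1/6$. By Pinsker's inequality, their total variation distance is at most $1/3$.

For uniform $\omega$, each $S_t$ therefore errs on each $j$ with probability at least $1/3$. The average regret is at least $\alpha T/9$. ∎

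## 3. Local strategies for Markov chain choice bandits

Removing a product is easy to justify. By (2) and (3), if $j\in S^\star$ then
$$R(S+j)-R(S)=p_j(S)\,(r-H_Sr)_j\ge0\qquad\text{for all }S\not\ni j. \tag{4}$$
So a product that hurts in any context can be discarded.

Keeping a product is harder to justify, because an offered product hides those behind it. For instance, let all customers start at $1$, with $P_{12}=P_{23}=1/2$, all remaining transitions going to $0$, and $r=(1/8,0,1)$. No single change improves on $\{1,2,3\}$, yet $\{3\}$ earns twice as much.

**Notations.** Let
$$L=\Big\lceil\frac3\rho\ln(2NT)\Big\rceil,\qquad q=\frac1{48L^2}.$$
The strategies proceed in phases with an accuracy $\delta$, for which we set $\eta=\rho\delta/16$ and $n_\delta=\lceil2L/(q\eta)^2\rceil$. Let $U$ be the set of products not yet discarded.

For $C\subseteq U$ and $y\in[0,1]^{\mathcal N}$, the routine PROBE$(C,y)$ serves $n_\delta$ customers. Customer $t$ is offered $C\cup Z_t$, where $Z_t$ contains each element of $U\setminus C$ independently with probability $q$. For every $j\in U\setminus C$, the routine returns
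$$\hat p_j=\min\Big\{1,\frac1{qn_\delta}\sum_t\mathbf 1\{I_t=j\}\Big\},\qquad \hat d_j=\frac1{n_\delta}\sum_ty_{I_t}\,\frac{\mathbf 1\{j\in Z_t\}-q}{q(1-q)} .$$
The second quantity is the likelihood-ratio estimate (Williams, 1992) of the effect of $j$ on $F_y$. Since the purchased product is observed, $y$ need not be the true revenue vector.

### 3.1 The BRACKET strategy

The strategy maintains $B\subseteq S^\star\subseteq U$. To enlarge $B$, it goes through the products in decreasing order of adjusted price, as Désir et al. (2020) do for a known chain. It handles them in batches, using a geometrically decreasing level $\theta$ as in threshold greedy methods (Badanidiyuru and Vondrák, 2014). A product that is reached too rarely to be evaluated at the current level is *frozen*. It is then offered provisionally, and its purchases are counted at an upper bound on $V^\star_j$.

> **Algorithm 1: BRACKET**
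>
> Set $B\leftarrow\emptyset$ and $U\leftarrow\mathcal N$. For $\delta=1/2,1/4,1/8,\dots$, run the following two steps.
>
> *Certification.* Set $C\leftarrow B$ and $\theta\leftarrow1$. Set $y_j\leftarrow r_j$ on $B$ and $y_j\leftarrow1$ elsewhere. While $C\ne U$:
> 1. Run PROBE$(C,y)$. Let $\hat h_j=y_j-\hat d_j/\hat p_j$ whenever $\hat p_j>0$.
> 2. For each $j\in U\setminus C$, apply the first rule whose condition holds.
>    - (Freeze) If $\hat p_j\theta<\delta$, add $j$ to $C$.
>    - (Certify) If $r_j\ge\hat h_j+(1-3\rho/4)\theta$, add $j$ to $C$ and to $B$, and set $y_j\leftarrow r_j$.
>    - (Update) Otherwise set $y_j\leftarrow\hat h_j+(1+\rho/4)\theta$, clipped to $[0,1]$.
> 3. Set $\theta\leftarrow(1-\rho/2)\theta$.
>
> *Pruning.* Repeat $L$ times: run PROBE$(B,r)$ and remove from $U$ every $j\in U\setminus B$ with $\hat d_j<-\eta$.

### 3.2 The Lin-BRACKET strategy for long horizons

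By (2), the revenue on $[B,U]$ is an affine function of $(\pi_j(S))_{j\in U\setminus B}$. When all gaps in $[B,U]$ are small, the coefficients are small too, so a rough measurement of these features is enough. Set
$$M=40N^2L^8,\qquad D=8NL^8/\sqrt T,\qquad\kappa=M^{-8}.$$
For $S\in[B,U]$, let $\tilde\pi(S)$ be the vector of purchase frequencies among $n_0=\lceil3(N+L)/(\kappa^2D)\rceil$ customers who are offered $S$. It is measured the first time it is needed and then stored. For $j\in U\setminus B$ let
$$s_j=3\max\{\tilde\pi_j(B+j),D\},\qquad x_j(S)=\min\{1,\tilde\pi_j(S)/s_j\},$$
and let $x_j(S)=0$ for the other $j$. The next routine approximately maximizes $\langle x(S),u\rangle$. It is a thresholded form of the rule of Désir et al. (2020).

> **Algorithm 2: GREEDY$(u)$**
>
> Set $S\leftarrow B$. If $u=0$, return $S$. Otherwise repeat:
> 1. Call $j\in U\setminus S$ a *candidate* if $\langle x(S+j)-x(S),u\rangle\ge N\sqrt\kappa\,\|u\|_\infty$.
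> 2. If there is no candidate, return $S$.
> 3. Add to $S$ a candidate that maximizes $\langle x(S+j)-x(S),u\rangle/\tilde\pi_j(S+j)$.

The linear stage combines three known ideas: designs reweighted by inverse gaps (Zhu et al., 2022), the Gaussian width as a design criterion (Katz-Samuels et al., 2020; Wagenmaker et al., 2021), and determinant-increasing design updates (Wynn, 1970). Below, $\|z\|_A^2=z^\top Az$.

> **Algorithm 3: Lin-BRACKET**
>
> If $T<M^{40}$, run BRACKET throughout. Otherwise, run it until the end of the first phase with $\delta\le L^8/\sqrt T$, and keep its sets $B$ and $U$. Set $\hat m\leftarrow0$. For epochs $\ell=1,2,\dots$, with $n=4^\ell$ and $\varepsilon=N/\sqrt n$:
> 1. *Leader.* Let $\hat S=\text{GREEDY}(\hat m)$, and define
> $$\hat\Delta(S)=\langle x(\hat S)-x(S),\hat m\rangle^+,\qquad\sigma(S)=\sqrt{1+\hat\Delta(S)/\varepsilon},\qquad v(S)=\frac{x(S)-x(\hat S)}{\sigma(S)}.$$
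> 2. *Design.* Start from the zero measure $\mu$ on $[B,U]$, and write $\Sigma=M^{-2}I+\sum_S\mu(S)v(S)v(S)^\top$. Repeat the following trial until $4L$ consecutive trials fail.
>    - Draw a centred Gaussian vector $G$ with covariance $\Sigma^{-1}$.
>    - Run $\text{GREEDY}\big(G+\frac{4N}{a\varepsilon}\hat m\big)$ for every $a\in\{1,2,4,\dots\}$ with $a\le T$.
>    - The trial succeeds if some output $S$ has $\|v(S)\|^2_{\Sigma^{-1}}\ge4N$. In that case multiply $\mu$ by $1-\frac1{2N}$ and add mass $\frac1{2N}$ at one such $S$.
> 3. *Play.* For each $S$ in the support of $\mu$, serve $\lceil n\mu(S)/\sigma(S)^2\rceil$ pairs of customers, offering $S$ to one and $\hat S$ to the other. Then offer $\hat S$ to $n$ more customers.
> 4. *Estimate.* For the $i$-th pair of this epoch, let $z_i=x(S)-x(\hat S)$, and let $o_i$ be the revenue from $S$ minus the revenue from $\hat S$. Set $\Lambda=nM^{-2}I+\sum_iz_iz_i^\top$ and $\hat m\leftarrow\Lambda^{-1}\sum_io_iz_i$.

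### 3.3 Minimax optimality of BRACKET and Lin-BRACKET

**Theorem 2 (Upper bounds).** *Let $\nu\in\mathcal D_{N,\rho}$, and let $\Delta_{\min}$ be its smallest positive gap, if there is one. Under BRACKET, for every horizon $T$,*
$$\mathcal R(\nu,T)\lesssim L^4N\sqrt T\qquad\text{and}\qquad\mathcal R(\nu,T)\lesssim \frac{L^8N^2}{\Delta_{\min}} .$$
*Under Lin-BRACKET, if $T\ge M^{40}$,*
$$\mathcal R(\nu,T)\lesssim N\sqrt T .$$
*BRACKET uses $O(N)$ arithmetic operations and random draws per customer. Lin-BRACKET uses $\mathrm{poly}(N,L)$ more in total.*

Since $L$ is logarithmic in $T$, the condition $T\ge M^{40}$ holds for all $T\ge(N/\rho)^{c}$, where $c$ is an absolute constant. Together with Proposition 1, this gives the minimax rate.

**Corollary 3 (Minimax optimality).** *Let $\mathcal R^\star$ be the infimum over strategies of $\sup_{\nu\in\mathcal D_{N,\rho}}\mathcal R(\nu,T)$. For all $N$, $T$ and $\rho$,*
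$$\tfrac1{72}\min\{T,N\sqrt T\}\le\mathcal R^\star\lesssim L^4\min\{T,N\sqrt T\}.$$
*For $T\ge(N/\rho)^c$ we have $\mathcal R^\star=\Theta(N\sqrt T)$, with absolute constants.*

**Remark.** The leading term does not require knowing $\rho$. For $T\ge 8$, run Lin-BRACKET with $1/\ln T$ in place of $\rho$. Then, for every $N$ and every $\rho>0$,
$$\limsup_{T\to\infty}\ \sup_{\nu\in\mathcal D_{N,\rho}}\frac{\mathcal R(\nu,T)}{\sqrt T}\lesssim N.$$

## 4. BRACKET finite time analysis

The proof has three steps. We first control the interference between products tested on the same customer (Lemma 4). We then show that the rules of the strategy maintain valid upper bounds on $V^\star$ (Lemma 6). Finally we show that each product contributes only $O(\delta)$ to the gaps in the new bracket (Lemmas 7 and 8). Lin-BRACKET is analysed in Appendix A.

### 4.1 Notations

Let $\beta=(2NT)^{-3}$. Since $L\ge\frac3\rho\ln(2NT)\ge6\ln(2NT)$, we have
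$$\mathbb P(\tau_\emptyset>L)\le(1-\rho)^L\le\beta,\qquad 2^{-L}\le e^{-L/2}\le\beta.$$
A phase of accuracy $2\delta$ lasts at least $1/(2\delta)^2$ rounds. Every phase that starts within the horizon therefore has $\delta\ge1/(2\sqrt T)$, which gives $N\beta\le\delta/16$.

For a call PROBE$(C,y)$, let $Z$ be distributed as $Z_t$. For distinct $j,k\in U\setminus C$, write
$$h=H_Cy,\quad w=y-h,\quad p_j=p_j(C),\quad Q_{jk}=p_j(C)\,p^j_k(C),\quad S^{j}=(C\cup Z)-j.$$
Conditioning on whether $j\in Z$ shows that $\hat p_j$ (before clipping) and $\hat d_j$ have means
$$\bar p_j=\mathbb E\,p_j(S^{j}),\qquad\bar d_j=\mathbb E\big[F_y(S^{j}+j)-F_y(S^{j})\big].$$

### 4.2 Reliable probes

**Lemma 4 (Small interference).** *For $j\in U\setminus C$ we have $p_j\le2\bar p_j+\beta$ and $\bar d_j=\bar p_jw_j-b_j$, where*
$$-q\sum_kQ_{jk}w_k^-\le b_j\le q\sum_kQ_{jk}w_k^+ .$$
*Moreover, $\sum_kQ_{jk}\le p_j/\rho$ and $\sum_jQ_{jk}\le Lp_k+N\beta$.*

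*Proof.* With probability at least $p_j-\beta$, the walk reaches $j$ before $C$ and $\tau_\emptyset\le L$. Such a walk avoids $Z-j$ with probability at least $1-qL\ge1/2$. This proves the first claim.

By (2) and then (1),
$$F_y(S^{j}+j)-F_y(S^{j})=p_j(S^{j})\Big(w_j-\sum_{k\in Z-j}\pi_k^j(S^{j})\,w_k\Big).$$
Since $p_j(S^{j})\,\pi^j_k(S^{j})\le Q_{jk}\mathbf 1\{k\in Z\}$, taking expectations gives the bounds on $b_j$.

A walk started at $j$ visits at most $1/\rho$ products on average, which bounds $\sum_kQ_{jk}$. By the strong Markov property, $Q_{jk}$ is the probability that the walk visits $j$ and later $k$, both before $C$. This event requires reaching $k$ before $C$. It occurs for at most $L$ values of $j$ if $\tau_\emptyset\le L$, and for at most $N$ values otherwise. The bound on $\sum_jQ_{jk}$ follows. ∎

Let $\mathcal E$ be the event that $|\hat p_j-\bar p_j|\le\eta$ and $|\hat d_j-\bar d_j|\le\eta$ for all $j$, in every probe completed within the horizon.

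**Lemma 5 (Reliable estimators).** *We have $\mathbb P(\mathcal E)\ge1-1/T$. On $\mathcal E$, every probe satisfies $p_j\le2\hat p_j+\delta$. If in addition $0\le w\le2\theta$ on $U\setminus C$ for some $\theta\le1$, then*
$$\hat p_j\theta\ge\delta\quad\Longrightarrow\quad|\hat h_j-h_j|\le\rho\theta/4 .$$

*Proof.* Given the past, each estimate averages $n_\delta$ independent terms in $[-1/q,1/q]$, and clipping $\hat p_j$ only reduces its error. By Hoeffding's inequality, the error exceeds $\eta$ with probability at most $2e^{-L}\le2\beta$. There are at most $2NT$ estimates, and $4NT\beta\le1/T$.

On $\mathcal E$, Lemma 4 gives $p_j\le2\hat p_j+2\eta+\beta\le2\hat p_j+\delta$. If $\hat p_j\theta\ge\delta$, then $p_j\le3\hat p_j$, and hence $0\le b_j\le6q\theta\hat p_j/\rho$. Since $|w_j|\le1$ and $q\le\rho^2/48$,
$$|\hat h_j-h_j|=\frac{|\hat p_jw_j-\hat d_j|}{\hat p_j}\le\frac{2\eta+b_j}{\hat p_j}\le\frac{2\eta\theta}\delta+\frac{6q\theta}\rho\le\frac{\rho\theta}4. \qquad ∎$$

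### 4.3 Strategy-based bounds on the values

From now on we work on $\mathcal E$. We consider a phase that starts with $B\subseteq S^\star\subseteq U$. Let $\chi=(1+\rho/2)/(1-\rho/2)$, and note that $1\le\chi\le2$ and $(1-\rho)\chi\le1$.

**Lemma 6 (Invariants of certification).** *Each time the condition of the certification loop is tested, the following hold, with $h=H_Cy$:*

1. *$B\subseteq S^\star\cap C$, $y=r$ on $B$, and $V^\star\le y\le1$ on $U$;*
2. *$V^\star\le h+\theta$ on $\mathcal N$;*
3. *$0\le y-h\le\chi\theta$ on $U\setminus C$.*

*Proof.* The claims hold initially, because $\theta=1$ and $V^\star$ and $h$ take values in $[0,1]$. Assume that they hold before an iteration, and use primes for the values after it. By claim 3, Lemma 5 applies to every product of $U\setminus C$ that is not frozen.

*Claim 1.* A certified product $j$ has $r_j\ge h_j+(1-\rho)\theta$. Since $j\notin C$, we have $(Ph)_j=h_j$. Claim 2 and $P_{j0}\ge\rho$ then give
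$$(PV^\star)_j\le h_j+(1-\rho)\theta\le r_j .$$
Hence $j\in S^\star$ and $y'_j=V^\star_j$. An updated product $j$ satisfies
$$r_j\le h_j+\theta',\qquad\min\{1,h_j+\theta\}\le y'_j\le h_j+\chi\theta'. \tag{5}$$
In particular $y'_j\ge V^\star_j$, by claim 2. The other entries of $y$ do not change.

*Claim 3.* Since $y'=y$ on $C$, identity (1) gives
$$h'_i-h_i=\sum_{k\in C'\setminus C}\pi^i_k(C')\,(y'_k-h_k).$$
Each $y'_k-h_k$ lies in $[0,\chi\theta]$. For frozen $k$ this is claim 3. For certified $k$ it follows from $h_k\le r_k\le V^\star_k\le h_k+\theta$. Thus $h'\ge h$.

A walk started at $j\notin C'$ leaves at its first step with probability at least $\rho$. Therefore $h'_j\le h_j+(1-\rho)\chi\theta\le h_j+\theta$. We also have $h'_j\le1$. Combined with (5), these bounds give $0\le y'_j-h'_j\le\chi\theta'$ on $U\setminus C'$.

*Claim 2.* Let $S=C'\cup S^\star$. By (1) and (3), $V^\star-h'=H_S(V^\star-h')$. On $C'$ we have $V^\star-h'=V^\star-y'\le0$. Every $j\in S^\star\setminus C'$ has been updated, so $V^\star_j-h'_j\le r_j-h_j\le\theta'$ by (5). Hence $V^\star-h'\le\theta'$ everywhere. ∎

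The next lemma shows that the overestimates attached to frozen products add up, instead of compounding from one level to the next.

**Lemma 7 (Gap of the certified set).** *At the end of certification, $\Delta(B)\le6N\delta$.*

*Proof.* Let $\Phi=F_y(C)-R(B)$. Initially $\Phi=0$. At the end $C=U\supseteq S^\star$, so claim 1, (1) and (3) give $F_y(C)\ge F_{V^\star}(U)=R^\star$. Thus $\Delta(B)\le\Phi$ at the end.

Consider one iteration, with certified set $K$ and frozen set $A$. By (2),
$$\Phi'-\Phi=\sum_{k\in A}\pi_k(C')(y_k-h_k)+\sum_{k\in K}\Big[\pi_k(C')(r_k-h_k)-\pi_k(B')(r-H_Br)_k\Big].$$
On $C$ we have $y\ge V^\star\ge H_Br$, so $h\ge H_CH_Br=H_Br$. For $k\in K$ this gives $0\le r_k-h_k\le(r-H_Br)_k$. Also $\pi_k(C')\le\pi_k(B')$, because $B'\subseteq C'$. The second sum is therefore non-positive.

For $k\in A$, Lemma 5, claim 3 and the freezing rule give
$$\pi_k(C')(y_k-h_k)\le(2\hat p_k+\delta)\,2\theta\le6\delta .$$
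Each product is frozen at most once in a phase. ∎

### 4.4 Upper bounds on the regret

**Lemma 8 (Gaps in the bracket).** *At the end of the phase, $B\subseteq S^\star\subseteq U$, and $\Delta(S)\le8N\delta$ for all $S\in[B,U]$.*

*Proof.* If $j\in S^\star$, then $\bar d_j\ge0$ in every pruning probe, by (4). So $j$ is never removed.

During pruning, $w=r-H_Br$ and $p_j=p_j(B)$ are fixed. Let $\Psi=\sum_{j\in U\setminus B}p_jw_j^-$. A product that survives a probe has $\bar d_j\ge-2\eta$. If $w_j<0$, Lemma 4 gives $\bar p_jw_j^-\le2\eta+q\sum_kQ_{jk}w_k^-$, and therefore
$$p_jw_j^-\le4\eta+\beta+2q\sum_kQ_{jk}w_k^- .$$
We sum over the survivors and use the bound on $\sum_jQ_{jk}$. The value of $\Psi$ after the probe satisfies
$$\Psi'\le N(4\eta+\beta)+2q(L\Psi+N^2\beta)\le\tfrac12\Psi+\tfrac12N\delta .$$
After $L$ probes, $\Psi\le N2^{-L}+N\delta\le2N\delta$. By (2), every $S\in[B,U]$ has $R(S)\ge R(B)-\Psi$. Lemma 7 completes the proof. ∎

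*Proof of Theorem 2 for BRACKET.* By induction over the phases, on $\mathcal E$ every set offered in phase $\delta$ has gap at most $16N\delta$.

Once $\theta<\delta$, all remaining products are frozen. Certification thus uses at most $2+\frac2\rho\ln(1/\delta)\le L$ probes. The phase lasts at most $2Ln_\delta\lesssim L^8/\delta^2$ rounds. Summing a geometric series, for every $\delta_0>0$,
$$\text{the phases with }\delta\ge\delta_0\text{ have total regret }\lesssim NL^8/\delta_0\ \text{ on }\mathcal E. \tag{6}$$
The other phases contribute at most $16N\delta_0T$, and the complement of $\mathcal E$ contributes at most $1$.

The first bound follows with $\delta_0=L^4/\sqrt T$. For the second, take $\delta_0=\Delta_{\min}/(16N)$, so that the later phases offer only optimal sets. Each round draws at most $N$ bits and updates at most $2N$ counters. ∎

## Conclusion

We have determined the minimax regret of unconstrained assortment learning under Markov chain choice with a positive abandonment probability. It is $\min\{T,N\sqrt T\}$ up to a factor $L^4$ at every horizon, and $\Theta(N\sqrt T)$ beyond a polynomial horizon. Both rates are attained in polynomial time, without estimating the transition matrix.

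Three limitations remain. The threshold $M^{40}$ is very large, and we have not tried to reduce it. Certification uses $\rho>0$, so our bounds do not cover chains in which some product is never abandoned. Finally, the strategies need every set in $[B,U]$ to be feasible, which excludes capacity constraints.

## Appendix A. Lin-BRACKET finite time analysis

Assume $T\ge M^{40}$, so that $D\le1$. By (6), the initial run of BRACKET has regret $\lesssim N\sqrt T$. If that run ends before the horizon, we condition on its history and on $\mathcal E$. By Lemma 8, $S^\star\in[B,U]$ and all gaps in $[B,U]$ are at most $D$.

Let $\ell_T\le L$ be the first epoch with $4^{\ell}\ge T$. Gaps are non-negative, so it suffices to bound the regret of epochs $1,\dots,\ell_T$, each run to completion. In these epochs $\varepsilon\ge N/(2\sqrt T)\ge1/\sqrt T$.

### A.1 Reliable features

We may suppose that all the vectors $\tilde\pi(S)$ are drawn in advance, independently of the other customers, and revealed on request. For $j\in U\setminus B$ let $\phi_j=\max\{p_j(B),D\}$, so that $\pi_j(S)\le\phi_j$ on $[B,U]$. Bernstein's inequality gives
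$$\mathbb P\big(|\tilde\pi_j(S)-\pi_j(S)|>\kappa\phi_j\big)\le2e^{-n_0\kappa^2\phi_j/3}\le2e^{-N-L}.$$
By a union bound, with probability at least $1-1/T$, none of these deviations occurs for any $S$ and $j$. We condition on a family $\tilde\pi$ with this property. Then $2\phi_j\le s_j\le4\phi_j$ and $x_j(S)=\tilde\pi_j(S)/s_j$.

**Lemma 9 (Linear model).** *There is $m\in\mathbb R^N$ with $\|m\|_2\le M/\sqrt T$ such that*
$$|R(S)-R(B)-\langle x(S),m\rangle|\le1/\sqrt T\qquad\text{for all }S\in[B,U].$$

*Proof.* Let $w=r-H_Br$. For $j\in U\setminus B$ we have $|w_j|\le1$ and $p_j(B)|w_j|=|R(B+j)-R(B)|\le D$. Hence $\phi_j|w_j|\le D$.

Take $m_j=s_jw_j$ on $U\setminus B$ and $m_j=0$ elsewhere. Then $\|m\|_2\le4D\sqrt N\le M/\sqrt T$. By (2), the error equals $|\sum_{j\in U\setminus B}(\pi_j(S)-\tilde\pi_j(S))w_j|$, which is at most $N\kappa D\le1/\sqrt T$. ∎

**Lemma 10 (Approximate maximization).** *For every $u$, GREEDY$(u)$ maximizes $\langle x(S),u\rangle$ over $[B,U]$ up to an additive error*
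$$23N^3\sqrt\kappa\,\|u\|_\infty\le\|u\|_2/(2M^2).$$

*Proof.* By scaling, assume $\|u\|_\infty=1$. Let $y_j=u_j/s_j$ on $U\setminus B$ and $y_j=0$ elsewhere, and write $F=F_y$ and $\gamma=N\sqrt\kappa$. On $[B,U]$ we have
$$F(B)=0,\qquad F(S)\le N,\qquad|\langle x(S),u\rangle-F(S)|\le N\kappa,\qquad|y_j|\,|\tilde\pi_j(S)-\pi_j(S)|\le\kappa .$$
At the current set $S$, let $w=y-H_Sy$ and $g_k=F(S+k)-F(S)=p_k(S)w_k$. Since $\kappa\le1/400$, candidates have $g_k\ge0.9\gamma$, and the other products have $g_k\le1.1\gamma$.

By induction, $y\ge0$ on $S$. Indeed, this property gives $H_Sy\ge0$, so every candidate has $y_k\ge w_k>0$. It also gives $p_k(S)y_k\ge0.9\gamma$ for every candidate.

Consequently, the numerator and denominator of a candidate's ratio estimate $g_k$ and $p_k(S)$ with relative error at most $3\sqrt\kappa$. The selected candidate $j$ thus satisfies
$$w_k\le\Big(\frac{1+3\sqrt\kappa}{1-3\sqrt\kappa}\Big)^2w_j\le(1+18\sqrt\kappa)\,w_j\qquad\text{for every candidate }k.$$

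Let $O(S)$ be the maximum of $F$ on $[S,U]$, attained at $S'$. If $j\in S'$, then $O(S+j)=O(S)$. Otherwise, by (2) and (1),
$$O(S)-O(S+j)\le F(S')-F(S'+j)=p_j(S')\Big(\sum_{k\in S'\setminus S}\pi^j_k(S')w_k-w_j\Big).$$
The candidates contribute at most $(1+18\sqrt\kappa)w_j$ to the sum. For every other $k$, the strong Markov property gives
$$p_j(S')\,\pi_k^j(S')\le p_j(S)\,p^j_k(S)\le p_k(S).$$
Therefore $O(S)-O(S+j)\le18\sqrt\kappa\,g_j+1.1N\gamma$.

At the final set, (2) gives $O(S)-F(S)\le1.1N\gamma$. There are at most $N$ steps, and the selected gains $g_j$ sum to at most $N$. The total error, including the passage from $F$ to $\langle x(\cdot),u\rangle$, is at most
$$18N\sqrt\kappa+1.1N(N+1)\gamma+2N\kappa\le23N^3\sqrt\kappa. \qquad ∎$$

### A.2 Reliable designs

Call an epoch *bounded* if it starts with $\|\hat m\|_2\le M^2\varepsilon$. In a bounded epoch, Lemma 10 gives, for all $S\in[B,U]$,
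$$-\hat\Delta(S)\le\langle x(S)-x(\hat S),\hat m\rangle\le\varepsilon-\hat\Delta(S). \tag{7}$$
Call a design $\mu$ *good* if a centred Gaussian vector $G$ with covariance $\Sigma^{-1}$ satisfies
$$\mathbb P\big(\max_S\langle v(S),G\rangle\ge28N\big)\le1/4.$$

**Lemma 11 (Good designs).** *Each epoch has at most $NL$ successful trials. In a bounded epoch, the final design is good with conditional probability at least $1-(NL+1)\beta$.*

*Proof.* A success at $S$ replaces $\Sigma$ by a matrix that dominates $(1-\frac1{2N})\Sigma+\frac1{2N}v(S)v(S)^\top$. It therefore multiplies $\det\Sigma$ by at least
$$\Big(1-\frac1{2N}\Big)^N\Big(1+\frac{4N}{2N}\Big)\ge\frac32.$$
The determinant starts at $M^{-2N}$. It never exceeds $(\operatorname{tr}\Sigma/N)^N\le2^N$, because $\|v(S)\|_2^2\le N$ and $\mu$ has mass at most $1$. So there are at most $N\log_{3/2}(2M^2)\le NL$ successes.

Now suppose that the epoch is bounded and the current design is not good. By Markov's inequality, $\mathbb P(\|G\|_\Sigma>4\sqrt N)\le1/16$. So with probability at least $1/8$, we have both $\|G\|_\Sigma\le4\sqrt N$ and $\langle v(S^\circ),G\rangle\ge28N$ for some $S^\circ$. We show that the trial then succeeds.

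Since $\sigma(S^\circ)^2\le1+\sqrt NM^2\le T^2$, the grid contains an $a$ with $a\le\sigma(S^\circ)<2a$. Let
$$u=G+\frac{4N}{a\varepsilon}\hat m,\qquad\Theta(S)=\frac{\langle x(S)-x(\hat S),u\rangle}{4N}.$$
By (7),
$$\frac{1-\sigma(S)^2}a\le\Theta(S)-\sigma(S)\frac{\langle v(S),G\rangle}{4N}\le\frac{2-\sigma(S)^2}a .$$
In particular $\Theta(S^\circ)\ge7\sigma(S^\circ)-2\sigma(S^\circ)\ge5a$. We have $\|u\|_2\le4\sqrt NM+4NM^2\le8NM^2$. By Lemma 10, the output $S$ of GREEDY$(u)$ satisfies $\Theta(S)\ge5a-1\ge4a$.

If $\langle v(S),G\rangle\le8N$, we would have
$$\Theta(S)\le2\sigma(S)-\sigma(S)^2/a+2/a\le a+2\le3a,$$
a contradiction. So $\langle v(S),G\rangle>8N$, and the Cauchy–Schwarz inequality gives $\|v(S)\|_{\Sigma^{-1}}>2\sqrt N$.

A design that is not good thus survives $4L$ trials with probability at most $e^{-L/2}\le\beta$. At most $NL+1$ designs are examined. ∎

### A.3 Reliable estimators

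For a given epoch, let $\|z\|_*=\max_{S\in[B,U]}|\langle v(S),z\rangle|$, and let $\hat m'$ be the estimate computed at its end.

**Lemma 12 (Estimation error).** *Let $\ell<\ell_T$, and condition on the history up to the end of the design step of epoch $\ell$. The next epoch is bounded with probability at least $1-2N\beta$. If the design is good, then $\mathbb E\|\hat m'-m\|_*^2\lesssim\varepsilon^2$.*

*Proof.* There are at most $n+NL\le2T$ pairs. By Lemma 9,
$$o_i=\langle z_i,m\rangle+\zeta_i+\xi_i,$$
where $|\zeta_i|\le2/\sqrt T$ is deterministic, and the $\xi_i$ are independent, centred, and each confined to an interval of length $2$. Thus $\hat m'-m=W+W_0$, with
$$W=\Lambda^{-1}\sum_i\xi_iz_i,\qquad W_0=\Lambda^{-1}\Big(\sum_i\zeta_iz_i-nM^{-2}m\Big).$$
The matrix $\Lambda$ dominates both $\sum_iz_iz_i^\top$ and $nM^{-2}I$. Hence
$$\|W_0\|_\Lambda\le\Big(\sum_i\zeta_i^2\Big)^{1/2}+\frac{\sqrt n\,\|m\|_2}M\le2\sqrt2+1\le4.$$

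Each coordinate of $\Lambda^{1/2}W$ is a combination of the $\xi_i$ whose squared coefficients sum to at most $1$. By Hoeffding's inequality, $\|W\|_\Lambda\le L\sqrt N$ with probability at least $1-2N\beta$. In that case
$$\|\hat m'\|_2\le\frac{M(5+L\sqrt N)}{\sqrt n}\le\frac{M^2\varepsilon}2,$$
so the next epoch is bounded.

Now let the design be good. By symmetry of $G$, the variable $\|G\|_*$ has a median at most $28N$. The same bound then holds for each $|\langle v(S),G\rangle|$, so its Gaussian scale satisfies $\|v(S)\|_{\Sigma^{-1}}\le56N$.

We use Gaussian concentration in the following form (Ledoux and Talagrand, 1991, Lemma 3.1). Take finitely many centred, jointly Gaussian variables with variances at most $b^2$. The maximum of their absolute values exceeds its median by more than $t$ with probability at most $e^{-t^2/(2b^2)}$. This gives $\mathbb E\|G\|_*^2\lesssim N^2$.

The numbers of pairs ensure that $\Lambda\succeq n\Sigma$. Hence $\|W_0\|_*\le4\cdot56N/\sqrt n\lesssim\varepsilon$.

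It remains to bound $W$. Let the $g_i$ be independent standard Gaussian variables. For every convex $f$,
$$\mathbb Ef(\xi_i)\le\mathbb Ef(2\operatorname{sign}g_i)\le\mathbb Ef(\sqrt{2\pi}\,g_i).$$
The first inequality holds because $\xi_i$ is centred and $|\xi_i|\le2$. The second is Jensen's inequality given the sign of $g_i$. Replacing the $\xi_i$ one at a time gives
$$\mathbb E\|W\|_*^2\le2\pi\,\mathbb E\Big\|\Lambda^{-1}\sum_ig_iz_i\Big\|_*^2\le\frac{2\pi}n\,\mathbb E\|G\|_*^2\lesssim\varepsilon^2 .$$
For the middle step, the Gaussian vector has covariance at most $\Lambda^{-1}\preceq\Sigma^{-1}/n$. Adding an independent centred Gaussian vector turns it into a copy of $G/\sqrt n$, and Jensen's inequality applies. ∎

### A.4 Upper bound on the regret

The last step compares estimated and true gaps by induction over the epochs, in the manner of Simchi-Levi and Xu (2022). We carry out the induction in expectation, which avoids a logarithmic factor.

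*Proof of Theorem 2 for Lin-BRACKET.* Let $\bar S$ maximize $\langle x(S),m\rangle$ on $[B,U]$, and let $\bar\Delta(S)=\langle x(\bar S)-x(S),m\rangle$. By Lemma 9, $|\Delta(S)-\bar\Delta(S)|\le2/\sqrt T$. We index the quantities of epoch $\ell$ by $\ell$, and define
$$e_\ell=\max_{S\in[B,U]}\Big\{|\langle x(S)-x(\bar S),\hat m_\ell-m\rangle|-\tfrac12\bar\Delta(S)\Big\}\ge0 .$$
Then $\langle x(\bar S)-x(S),\hat m_\ell\rangle$ lies between $\frac12\bar\Delta(S)-e_\ell$ and $\frac32\bar\Delta(S)+e_\ell$. In a bounded epoch, (7) shows that its value at $S=\hat S_\ell$ lies in $[-e_\ell,\varepsilon_\ell]$. Subtracting, we obtain
$$\bar\Delta(S)\le2\big(\hat\Delta_\ell(S)+e_\ell+\varepsilon_\ell\big),\qquad\hat\Delta_\ell(S)\le\tfrac32\bar\Delta(S)+2e_\ell. \tag{8}$$

Let $Y_\ell=\|\hat m_{\ell+1}-m\|_*/\varepsilon_\ell$, with the seminorm of epoch $\ell$. For every $S$,
$$|\langle x(S)-x(\hat S_\ell),\hat m_{\ell+1}-m\rangle|\le Y_\ell\sqrt{\varepsilon_\ell\big(\varepsilon_\ell+\hat\Delta_\ell(S)\big)}\le\frac{\varepsilon_\ell+\hat\Delta_\ell(S)}{16}+4Y_\ell^2\varepsilon_\ell .$$
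We add these inequalities for $S$ and $\bar S$, and use the second part of (8). In a bounded epoch, this gives
$$e_{\ell+1}\le\tfrac14e_\ell+(1+8Y_\ell^2)\,\varepsilon_\ell. \tag{9}$$

Let $\mathcal G_\ell$ be the event that epochs $1,\dots,\ell$ are bounded and that the designs of epochs $1,\dots,\ell-1$ are good. The first epoch is bounded, since $\hat m_1=0$. By Lemmas 11 and 12, $\mathcal G_{\ell_T}$ fails with probability at most $L(NL+1+2N)\beta\le1/T$.

Set $E_\ell=\mathbb E[e_\ell\mathbf 1_{\mathcal G_\ell}]/\varepsilon_\ell$. We have $E_1\le2$, because $e_1=\frac12\max_S\bar\Delta(S)$ and $\varepsilon_1\ge1$. The event $\mathcal G_{\ell+1}$ implies $\mathcal G_\ell$ and a good design in epoch $\ell$, and both are determined before the pairs of that epoch are served. Since $\varepsilon_{\ell+1}=\varepsilon_\ell/2$, inequality (9) and Lemma 12 give $E_{\ell+1}\le E_\ell/2+O(1)$. Therefore $E_\ell\lesssim1$ for all $\ell\le\ell_T$.

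We now count the regret of the play step of epoch $\ell$. Rounding up the numbers of pairs adds at most $2NL$ rounds. Apart from rounding, the step has at most $3n_\ell$ rounds, and their estimated gaps sum to
$$\sum_Sn_\ell\,\mu(S)\,\frac{\hat\Delta_\ell(S)}{\sigma(S)^2}\le n_\ell\varepsilon_\ell .$$
By (8) and $1/\sqrt T\le\varepsilon_\ell$, the regret of this step on $\mathcal G_\ell$ is $\lesssim n_\ell(\varepsilon_\ell+e_\ell)+NL$. Over all epochs, the expected total is
$$\lesssim\sum_{\ell\le\ell_T}N2^\ell+NL^2\lesssim N\sqrt T.$$

It remains to count the measurements of features. There are $O(NL^3)$ trials in all. Each makes at most $L$ calls to GREEDY, and each call reads at most $(N+1)^2$ vectors $\tilde\pi(S)$. So $O(N^3L^4)=O(M^2)$ vectors are measured, which also proves the bound on the running time. Each vector costs regret at most $n_0D\lesssim M^{17}$. The total is $\lesssim M^{19}\le\sqrt T$.

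The excluded events have total probability $O(1/T)$ and contribute $O(1)$. ∎

## References

- S. Agrawal, V. Avadhanula, V. Goyal and A. Zeevi. MNL-bandit: A dynamic learning approach to assortment selection. *Operations Research*, 2019.
- Y. Akcay, G. Berbeglia and Y.-S. Lin. Estimation, prediction, and assortment optimization for Markov chain choice models with panel data. arXiv:2607.09817, 2026.
- A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. *SODA*, 2014.
- J. Blanchet, G. Gallego and V. Goyal. A Markov chain approximation to choice modeling. *Operations Research*, 2016.
- F. Caro and J. Gallien. Dynamic assortment with demand learning for seasonal consumer goods. *Management Science*, 2007.
- X. Chen, C. Shi, Y. Wang and Y. Zhou. Dynamic assortment planning under nested logit models. *Production and Operations Management*, 2021.
- R. Combes and A. Proutiere. Unimodal bandits: Regret lower bounds and optimal algorithms. *ICML*, 2014.
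- A. Désir, V. Goyal, D. Segev and C. Ye. Constrained assortment optimization under the Markov chain-based choice model. *Management Science*, 2020.
- J. Feldman and H. Topaloglu. Revenue management under the Markov chain choice model. *Operations Research*, 2017.
- G. Gallego and W. Lu. An optimal greedy heuristic with minimal learning regret for the Markov chain choice model. SSRN preprint, 2021.
- A. Gupta and D. Hsu. Parameter identification in Markov chain choice models. *Theoretical Computer Science*, 2020.
- J. Katz-Samuels, L. Jain, Z. Karnin and K. Jamieson. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. *NeurIPS*, 2020.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- S. Li, Q. Luo, Z. Huang and C. Shi. Online learning for constrained assortment optimization under Markov chain choice model. *Operations Research*, 2025. doi:10.1287/opre.2022.0693.
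- D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2022.
- A. Wagenmaker, J. Katz-Samuels and K. Jamieson. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.
- Y. Wang, X. Chen and Y. Zhou. Near-optimal policies for dynamic multinomial logit assortment selection models. *NeurIPS*, 2018.
- R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.
- H. P. Wynn. The sequential generation of D-optimum experimental designs. *Annals of Mathematical Statistics*, 1970.
- Y. Zhu, D. J. Foster, J. Langford and P. Mineiro. Contextual bandits with large action spaces: Made practical. *ICML*, 2022.
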